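\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Restless bandits with fading memory:\\ a short proof of the slow mixing regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stochastic bandit problem in which the arms mix at the slow rate $t^{-\alpha}$, $\alpha<1/2$. The main theorem of Zadorozhnyi, Blanchard and Carpentier states that such dependence costs their $\cC$-Mix Improved UCB algorithm only an additive term in the pseudo-regret, and that this term is free of the number of arms. We give a short, self-contained proof, for the same algorithm and with constants no larger than the stated ones. Concentration follows from Hoeffding's lemma by cutting a sum in half. The regret bound follows by stopping at the first inaccurate estimate.
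\end{abstract}

\noindent\textbf{Keywords:} multi-armed bandits, weak dependence, arm elimination.

\section{Introduction}

A learner faces $K$ arms during $T>K$ rounds. At time $t$ it pulls an arm $I_t$ and sees the outcome $X_t^{I_t}$, and its aim is to pull the arm with the largest mean as often as possible. The arms are restless: each one evolves as a stochastic process, whether or not it is pulled. We are interested in processes that forget their past only polynomially fast.

Restless arms go back to \citet{Whittle}. Regret bounds under $\varphi$-mixing were obtained by \citet{AR} and \citet{GK}. \citet{ZBC}, hereafter ZBC, treated the larger class of $\cC$-mixing processes with a variant of the Improved UCB algorithm of \citet{AO}. For the rate $t^{-\alpha}$ with $\alpha<1/2$, their main theorem gives the bound known for independent outcomes, plus a single term that does not grow with $K$. We know of no proof of it other than the original one. More recently, \citet{ACFN} studied linear bandits under a similar assumption by a blocking method, but their worst-case bound is sublinear only for $\alpha>1$.

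The present note proves the theorem of ZBC by two short arguments. The first is a Hoeffding inequality for a sum centred at its \emph{conditional} mean. In this form the inequality follows by induction on the two halves of the sum. It needs no stationarity, and it applies directly to an epoch that starts at a random time. The second argument concerns the first epoch in which an estimate is inaccurate. If this is epoch $s$, all active arms already have gap $O(2^{-s})$. The rest of the game then costs $O(T2^{-s})$, whatever happens to the best arm. Both devices have precedents, chiefly in \citet{PU} and \citet{PR}.

Section~\ref{sec:setting} fixes the setting and states the concentration inequality. Section~\ref{sec:main} recalls the algorithm and states the regret bounds. Section~\ref{sec:discussion} compares the argument with earlier ones. The complete proofs are in Appendix~\ref{app}.

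\section{Setting and preliminaries}\label{sec:setting}

Arm $k\in[K]=\{1,\dots,K\}$ has outcomes $X_1^k,\dots,X_T^k\in[0,1]$ with common mean $\mu_k$. The $\sigma$-algebra $\cF_t$ is generated by the outcomes of all arms up to time $t$, and $\cF_0$ is trivial. Put $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$. For $\lambda\ge0$ let
\[
A_\lambda=\{k:\Delta_k>\lambda\},\qquad \Delta_{\star,\lambda}=\min_{k\in A_\lambda}\Delta_k .
\]
The pseudo-regret is $R(T)=\E\sum_{t=1}^T\Delta_{I_t}$.

\subsection{Weak dependency assumption}

Fix $\alpha\in(0,1/2)$ and a non-increasing function $\Phi$, both known to the learner. We assume that, almost surely,
\begin{equation}\label{eq:mix}
\bigl|\E[X^k_{i+t}\mid\cF_i]-\mu_k\bigr|\le\Phi(t)\le t^{-\alpha}
\qquad(k\in[K],\ i,t\ge1,\ i+t\le T).
\end{equation}
The $\cC$-mixing hypothesis of ZBC requires such a bound for a whole class of test functions of $X^k_{i+t}$. That class is assumed to contain the identity, so their hypothesis implies \eqref{eq:mix}.

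\subsection{Concentration toolbox}

Call $Y$ \emph{$\sigma$-subgaussian given $\cG$} if $\E[e^{uY}\mid\cG]\le e^{u^2\sigma^2/2}$ almost surely for every real $u$. For a sequence $\phi\ge0$, write
\begin{equation}\label{eq:delta}
V_j=\sum_{r=1}^j\phi(r),\qquad \delta_n=\sum_{j=1}^n j^{-3/2}V_j .
\end{equation}

\begin{proposition}\label{prop:half}
Let $\cG_0\subset\dots\subset\cG_n$ be $\sigma$-algebras and let $Z_j\in[0,1]$ be $\cG_j$-measurable. Suppose that $|\E[Z_j\mid\cG_i]-\mu|\le\phi(j-i)$ for $1\le i<j\le n$, and put $S=Z_1+\dots+Z_n$. Then $S-\E[S\mid\cG_0]$ is $\sqrt n\,(\frac12+3\delta_n)$-subgaussian given $\cG_0$.
\end{proposition}

We apply this to an arm that is sampled once every $b$ rounds. Let $\delta_n(b)$ denote $\delta_n$ for $\phi(r)=\Phi(br)$.

\begin{corollary}\label{cor:epoch}
Assume \eqref{eq:mix}. Fix $L\ge12$ and integers $\tau\ge0$, $n\ge1$ and $1\le i\le b$ with $\tau+bn\le T$. Put
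\[
\hat\mu=\frac1n\sum_{j=0}^{n-1}X^k_{\tau+i+jb},\qquad
\Omega=\bigl(1+80\,\delta_n(b)\bigr)\sqrt{2L/n}.
\]
Then, for either sign, $\PP\bigl(\pm(\hat\mu-\mu_k)>0.8\,\Omega\mid\cF_\tau\bigr)\le e^{-2L}$.
\end{corollary}

\section{Main algorithm and regret upper bounds}\label{sec:main}

We use the constants
\[
p=\frac1{2\alpha}>1,\qquad \cA=4\sqrt e,\qquad
c_0=\frac1{(1-\alpha)(1/2-\alpha)}>2,\qquad D=(80c_0)^2,
\]
and, for $s=0,1,\dots$, the quantities
\[
\theta_s=2^{-s},\qquad L_s=\log(\cA T\theta_s^2),\qquad
x_s=32L_s/\theta_s^2,\qquad t_s=D^px_s^{p-1}.
\]
The algorithm has one further constant $c$. ZBC call it $c_3$ and give it the value $52400c_0$ in the pseudo-code and $12800c_0$ in the analysis. Our theorem covers both values.

\begin{algo}[$\cC$-Mix Improved UCB, from ZBC]\label{alg}
Start with $B_0=[K]$. Run epochs $s=0,1,\dots$ one after another, stopping after round $T$. In epoch $s$:
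\begin{enumerate}
\item Put $b_s=|B_s|$ and
\[
T_s=\begin{cases}
\lceil x_s\rceil&\text{if }b_s\ge t_s,\\
\bigl\lceil (cL_s/\theta_s^2)^p/b_s\bigr\rceil&\text{if }b_s<t_s.
\end{cases}
\]
\item Pull the arms of $B_s$ cyclically in order of index, $T_s$ times each. Let $\hat\mu_{k,s}$ be the average outcome of arm $k$ in this epoch.
\item Put $\Omega_s=\bigl(1+80\,\delta_{T_s}(b_s)\bigr)\sqrt{2L_s/T_s}$ and
\[
B_{s+1}=\Bigl\{k\in B_s:\ \hat\mu_{k,s}>\max_{j\in B_s}\hat\mu_{j,s}-2\Omega_s\Bigr\}.
\]
\end{enumerate}
\end{algo}

Write $\ell(w)=\max\{\log(\cA Tw^2),1\}$ and $C=1660D$.

\begin{theorem}[Slow mixing scenario]\label{thm:main}
Assume \eqref{eq:mix}, and let $12800c_0\le c\le204800c_0^2$. For every $\lambda\ge0$, Algorithm~\ref{alg} satisfies
\[
R(T)\le218\sum_{k\in A_\lambda}\frac{\ell(\Delta_k)}{\Delta_k}
+25\,\Delta_{\star,\lambda}^{1-\frac1\alpha}\bigl(C\,\ell(\Delta_{\star,\lambda})\bigr)^{\frac1{2\alpha}}
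+\sum_{k\in A_0\setminus A_\lambda}\frac1\lambda+\lambda T .
\]
The second term is omitted if $A_\lambda$ is empty.
\end{theorem}

\begin{remark}
This implies the bound stated by ZBC term by term. Their first coefficient is $128c_0>256$, and their third is $12/\sqrt e>1$. With $c_3=12800c_0$, their second coefficient is
\[
\frac{2^{3-2p}c_3^{2p}}{1.2\cdot2.4^{p-1}-1}
\ \ge\ 16\Bigl(\frac{c_3^2}{9.6}\Bigr)^p
\ \ge\ 16\Bigl(\frac{25C}{16}\Bigr)^p\ \ge\ 25\,C^p,
\]
because $c_3^2/9.6>1.7\cdot10^7c_0^2$ and $25C/16=1.66\cdot10^7c_0^2$.
\end{remark}

\begin{remark}
ZBC display the truncation of the logarithm only in the first term. It has no effect when $\lambda\ge e^{1/4}/(2\sqrt T)$, the range in which they apply the theorem. For arbitrary $\lambda$ it is needed in the second term too. Indeed, take $\lambda=0$, $\Phi(t)=t^{-\alpha}$ and three constant arms with gaps $0$, $(\cA T)^{-1/2}$ and $T^{-\alpha}$. The untruncated bound would be $O(\sqrt T)$. But every radius $\Omega_s$ that is used exceeds $T^{-\alpha}$, so no arm is discarded and $R(T)\ge\lfloor T/3\rfloor T^{-\alpha}$.
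\end{remark}

\begin{corollary}[Problem-independent bound]\label{cor:free}
Under the assumptions of Theorem~\ref{thm:main},
\[
R(T)\le244\sqrt{KT\log(\cA T)}+26\,T^{1-\alpha}\sqrt{C\log(\cA T)} .
\]
\end{corollary}

For fixed $\alpha$ this is the worst-case rate of ZBC, with the power $1/2$ of the logarithm in place of $1/(2\alpha)$ in the second term.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to the original proof}

The proof of ZBC has three main components. It quotes the maximal inequality of \citet{PUW} for stationary sequences. It then shows that mixing persists under the conditional law at a random time, using a theorem of \citet{Kal} on iterated conditioning and several lemmas on stopping times. Finally, following \citet{AO}, it splits the regret according to the elimination epochs of each suboptimal arm and of the best arm.

Here the induction behind Proposition~\ref{prop:half} replaces the first two components. It also avoids the difficulty that a conditioned process need not be stationary. The third component is replaced by one random index and one union bound. In particular, we never estimate the probability that the best arm is eliminated in a given epoch.

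What remains is arithmetic on the epoch lengths (Lemma~\ref{lem:schedule}). At this point ZBC use the inequality $\Omega_s\le\theta_s/2$. It holds for $c=204800c_0^2$, but not for the two printed values of $c$: when $\Phi(t)=t^{-\alpha}$, $b_s$ is fixed and $T_s\to\infty$, the ratio $\Omega_s/\theta_s$ tends to $\sqrt{2D/c}>1/2$. The case distinction in our lemma serves only to reach the printed constants for the printed algorithm. For a bound with unspecified constants depending on $\alpha$, it is enough to read $\Omega_s=O(\theta_s)$ from \eqref{eq:width} below.

\subsection{Relation to known techniques}

Induction on the halves of a sum is a classical method for dependent sequences. The closest statement to Proposition~\ref{prop:half} is Proposition~2.1 of \citet{PU}, a second-moment bound for stationary sequences; they trace the method to \citet{Ibr}. A non-stationary second-moment bound is Theorem~5.2 of \citet{MPU}. Proposition~\ref{prop:half} carries out the induction on conditional Laplace transforms. The result is a conditional, non-maximal form of the inequality of \citet{PUW}.

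Splitting the regret at the first violated good event appears in the proof of Theorem~2.1 of \citet{PR}, where the outcomes are independent and the events are indexed by arms. A version indexed by phases, like ours, is used for linear bandits in the recent preprint \citet{AE}.

\section{Conclusions}

The slow mixing bound for $\cC$-Mix Improved UCB requires only bounded outcomes and the control \eqref{eq:mix} of their conditional means. The proof also shows where the additive term comes from. The part of the confidence radius caused by dependence has order $\sqrt{L_s}\,(b_sT_s)^{-\alpha}$. It is governed by the total length of the epoch, so its cost is paid once for all arms.

\appendix
\section{Proofs of the results}\label{app}

\subsection{Proof of Proposition~\ref{prop:half}}

We use two standard facts. If $U$ lies in a fixed interval of length $2v$, then $U-\E[U\mid\cG]$ is $v$-subgaussian given $\cG$; this is the lemma of \citet{Hoe}. By H\"older's inequality, the sum of a $\sigma$-subgaussian and a $\sigma'$-subgaussian variable is $(\sigma+\sigma')$-subgaussian.

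Write $\E_i=\E[\,\cdot\mid\cG_i]$ and argue by induction on $n$. The case $n=1$ is Hoeffding's lemma. For $n\ge2$ put $m=\lceil n/2\rceil$, $S'=Z_1+\dots+Z_m$, $S''=S-S'$ and $U=\E_mS''$. Then
\[
S-\E_0S=(S'-\E_0S')+(S''-\E_mS'')+(U-\E_0U).
\]
The induction hypothesis applies to the first bracket given $\cG_0$, and to the second given $\cG_m$. The first bracket is $\cG_m$-measurable, so the two bounds on Laplace transforms multiply. As $\delta_{n-m}\le\delta_m$, the sum of these two brackets is $\sqrt n\,(\frac12+3\delta_m)$-subgaussian given $\cG_0$. The third bracket is $V_m$-subgaussian given $\cG_0$, because $|U-(n-m)\mu|\le V_{n-m}\le V_m$. Adding the two constants completes the induction, since $n-m\ge n/3$ gives
\[
3\sqrt n\,(\delta_n-\delta_m)\ge3\sqrt n\,(n-m)\,n^{-3/2}V_m\ge V_m .\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:epoch}}

If $n\le L$, then $0.8\,\Omega>1$ and the event is empty. So assume $n>L$, whence $\sqrt{nL}\ge12$. Apply Proposition~\ref{prop:half} to $S=n\hat\mu$, with $\cG_0=\cF_\tau$, $\cG_j=\cF_{\tau+i+(j-1)b}$ for $j\ge1$, and $\phi(r)=\Phi(br)$.

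Bounding the first sample trivially and conditioning the others on $\cG_1$ gives $|\E_0S-n\mu_k|\le1+V_n$. Since $\phi$ is non-increasing, $V_j\ge jV_n/n$ for $j\le n$, and so $V_n\le\sqrt n\,\delta_n$ by \eqref{eq:delta}. By Chernoff's bound, a $\sigma$-subgaussian variable exceeds $2\sigma\sqrt L$ with probability at most $e^{-2L}$. Outside an event of that conditional probability,
\[
\pm(S-n\mu_k)\le1+\sqrt n\,\delta_n+(1+6\delta_n)\sqrt{nL}
\le\bigl(\tfrac{13}{12}+7\delta_n\bigr)\sqrt{nL}\le0.8\,n\Omega .\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Only epochs that begin within the horizon are considered. An epoch is \emph{complete} if it also ends within the horizon. Define
\[
W_s=\min\{1,\,3.6\,\Omega_0,\dots,3.6\,\Omega_{s-1}\},
\]
which will bound the gaps of the arms active in epoch $s$. Put $f(w)=\ell(w)/w^2$. For $a\ge1$,
\begin{equation}\label{eq:f}
\ell(w)\le\ell(aw)\le(1+2\log a)\,\ell(w),\qquad\text{hence}\qquad f(aw)\le f(w)\le a^2f(aw).
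\end{equation}
Finally, let $\kappa=32D/c$ and $\rho=7.2\sqrt\kappa$. Then $c\rho^2\le C\le c^2$, and $1\le\kappa\le\rho^2\le c$.

We begin with a deterministic statement about the epoch lengths.

\begin{lemma}\label{lem:schedule}
Every epoch has $L_s\ge1$, and every complete epoch has $e^{L_s}\ge\cA c^p>e^{12}$. Moreover, every epoch is of one of the following types:
\begin{enumerate}
\item[\rm(I)] $W_s\le w:=2.25\,\theta_s$ and $T_s-1\le x_s$;
\item[\rm(II)] $W_s\le w:=3.6\,\theta_s$ and $b_s(T_s-1)\le4\,(Cf(w))^p$;
\item[\rm(III)] $W_s\le w:=\rho\,\theta_s$ and $b_s(T_s-1)\le(Cf(w))^p$.
\end{enumerate}
In particular, $W_s\le\rho\theta_s$ in every epoch.
\end{lemma}

\begin{proof}
Clearly $L_0\ge1$. Suppose that $L_s\ge1$ and epoch $s$ is complete. Since $t_sx_s=(Dx_s)^p=(\kappa cL_s/\theta_s^2)^p$, both choices of $T_s$ give $T\ge b_sT_s\ge c^p/\theta_s^2$. Thus $e^{L_s}\ge\cA c^p>e^{12}$, and $L_{s+1}=L_s-\log4\ge1$. This proves the first claim. It follows that $x_s=32f(\theta_s)$, so $x_s$ and $t_s$ are non-decreasing and $x_s\le4x_{s-1}$.

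Comparing sums with integrals gives $\delta_n(b)\le c_0b^{-\alpha}n^{1/2-\alpha}$. Therefore
\begin{equation}\label{eq:width}
\frac{4\Omega_s}{\theta_s}\le\sqrt{\frac{x_s}{T_s}}+\frac{\sqrt{Dx_s}}{(b_sT_s)^\alpha}\le
\begin{cases}
1+(t_s/b_s)^\alpha&\text{if }b_s\ge t_s,\\[2pt]
\sqrt{\kappa^pb_s/t_s}+\sqrt\kappa&\text{if }b_s<t_s.
\end{cases}
\end{equation}

\emph{Suppose $b_s\ge t_s$.} If $s=0$, then (I) holds. If $s\ge1$, then $b_{s-1}\ge b_s\ge t_{s-1}$, and \eqref{eq:width} for epoch $s-1$ gives $W_s\le1.8\,\theta_s\bigl(1+(t_{s-1}/b_s)^\alpha\bigr)$. This yields (I) when $b_s\ge16^pt_{s-1}$. Otherwise it yields (II), because by \eqref{eq:f}
\[
b_s(T_s-1)\le16^pt_{s-1}\cdot4x_{s-1}=4\,(16Dx_{s-1})^p\le4\,\bigl(Cf(1.8\,\theta_{s-1})\bigr)^p .
\]

\emph{Suppose $b_s<t_s$.} We show (III). First, $b_s(T_s-1)\le(cf(\theta_s))^p\le(Cf(\rho\theta_s))^p$. Let $u\le s$ be the first epoch with $b_u<t_u$. Then $W_s\le W_u\le3.6\,\theta_u$, by \eqref{eq:width} or because $u=0$. This is at most $\rho\theta_s$ if $z:=4^{s-1-u}\le\kappa$. If $z>\kappa$, the complete epoch $v=s-1$ comes after $u$, so $b_v<t_u\le t_v$. Moreover,
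\[
\frac{x_u}{x_v}=\frac1z\Bigl(1+\frac{\log z}{L_v}\Bigr)\le z^{1/L_v-1}\le\kappa^{1/L_v-1}.
\]
Hence $\kappa^{p-1}b_v/t_v\le(\kappa x_u/x_v)^{p-1}\le\kappa^{p/L_v}\le e$, as $e^{L_v}\ge c^p\ge\kappa^p$. Now \eqref{eq:width} for epoch $v$ gives $W_s\le1.8\,(\sqrt e+1)\sqrt\kappa\,\theta_s\le\rho\theta_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pulls of arms outside $A_\lambda$ cost at most $\lambda T$ in total. It remains to bound the cost of the arms in $A_\lambda$.

\medskip\noindent\emph{The first failure.}
When $B_s$ contains an optimal arm, let $\star$ be the one with the lowest index. Say that such an epoch \emph{fails} if it is complete and some suboptimal $k\in B_s$ has
\[
(\hat\mu_{k,s}-\mu_k)-(\hat\mu_{\star,s}-\mu_\star)>1.6\,\Omega_s .
\]
Let $M$ be the first epoch that fails, with $M=\infty$ if there is none. For every epoch $s\le M$,
\begin{equation}\label{eq:inv}
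B_s\text{ contains an optimal arm, and }\Delta_k\le W_s\text{ for all }k\in B_s .
\end{equation}
This is clear for $s=0$. Suppose it holds for a complete epoch $s<M$. A suboptimal arm $k$ that survives this epoch has $\Delta_k\le1.6\,\Omega_s+\hat\mu_{\star,s}-\hat\mu_{k,s}<3.6\,\Omega_s$. An arm with the largest average always survives. If that arm is suboptimal, it leads $\star$ by less than $1.6\,\Omega_s$, so $\star$ survives too. This proves \eqref{eq:inv}.

\medskip\noindent\emph{Epochs after $M$.}
Fix $s$, and partition the event that epoch $s$ begins and $M\ge s$ according to the set $B_s$ and the number $\tau$ of earlier rounds. Each piece belongs to the corresponding $\cF_\tau$. On it, the arm $\star$, the radius $\Omega_s$ and the sampling times are constant, and all active gaps are at most $\rho\theta_s$ by \eqref{eq:inv}. On a piece where the epoch is complete, Lemma~\ref{lem:schedule} gives $L_s\ge12$ and $e^{2L_s}\ge\cA c\cdot\cA T\theta_s^2\ge4T(\rho\theta_s)^2$. By Corollary~\ref{cor:epoch}, each suboptimal active arm causes a failure with conditional probability at most $2e^{-2L_s}$. Hence
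\[
\PP(M=s)\le\frac{|\{k\in A_0:\Delta_k\le\rho\theta_s\}|}{2T(\rho\theta_s)^2}.
\]
If $M=s$, all later pulls are taken from $B_s$. They cost at most $T\rho\theta_s$, and they involve no arm of $A_\lambda$ unless $\rho\theta_s>\lambda$. So the expected cost of $A_\lambda$ after epoch $M$ is at most
\begin{equation}\label{eq:after}
\sum_{s:\,\rho\theta_s>\lambda}T\rho\theta_s\,\PP(M=s)
\le\sum_{k\in A_0}\ \sum_{s:\,\rho\theta_s\ge\max(\Delta_k,\lambda)}\frac1{2\rho\theta_s}
\le\sum_{k\in A_0}\frac1{\max(\Delta_k,\lambda)} .
\end{equation}

\medskip\noindent\emph{Epochs up to and including $M$.}
Here \eqref{eq:inv} holds, and the following bounds are valid on every run. Since $1\le L_s=L_0-s\log4$, there are at most $L_0=f(1)$ epochs. Setting aside the first pull of arm $k\in A_\lambda$ in each epoch therefore costs at most $\Delta_kf(1)\le\ell(\Delta_k)/\Delta_k$. We count the other pulls by type.

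Let $m\le M$ be the last epoch of type (I) in which $k$ is active, if there is one. Then $\Delta_k\le2.25\,\theta_m$, and the number of remaining pulls of $k$ in epochs of type (I) is at most
\[
\sum_{s\le m}x_s\le\frac{32}{\theta_m^2}\sum_{j\ge0}\frac{L_m+j\log4}{4^j}
=\frac{128}{3\theta_m^2}\Bigl(L_m+\frac{\log4}3\Bigr)
\le216f(2.25\,\theta_m)\le216f(\Delta_k).
\]
These pulls cost at most $216\,\ell(\Delta_k)/\Delta_k$.

In an epoch of type (II), the remaining pulls of all arms together cost at most $W_sb_s(T_s-1)\le4w(Cf(w))^p$. For type (III) the bound is $w(Cf(w))^p$. Such an epoch involves $A_\lambda$ only if $w\ge\Delta:=\Delta_{\star,\lambda}$. Within each type, the relevant values of $w$ are distinct terms of a sequence $(2^jy\Delta)_{j\ge0}$ with $y\ge1$. By \eqref{eq:f},
\[
\sum_w wf(w)^p\le f(\Delta)^{p-1}\sum_w\frac{\ell(w)}w
\le\Delta f(\Delta)^p\sum_{j\ge0}\frac{1+2\log(2^jy)}{2^jy}\le5\,\Delta f(\Delta)^p,
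\]
since the last series equals $(2+4\log2+4\log y)/y\le5$. The two types together thus cost at most $25\,\Delta(Cf(\Delta))^p$, which is the second term of the theorem.

Adding these costs, the bound \eqref{eq:after} and $\lambda T$, and using $\ell\ge1$, completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}

Take $\lambda=\sqrt{KL_0/T}+T^{-\alpha}\sqrt{CL_0}$ in Theorem~\ref{thm:main}, and note that $\ell(\Delta_k)\le L_0=\log(\cA T)$. The first and third terms add up to at most $218KL_0/\lambda\le218\sqrt{KTL_0}$. The second is at most $25\lambda(CL_0/\lambda^2)^p\le25\lambda T$. Hence $R(T)\le218\sqrt{KTL_0}+26\lambda T$, as claimed.\hfill$\square$

\end{document}
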